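\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[plain]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ninf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}

\title{Log-domain bisection for linearly constrained convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-domain interior-point method has a Newton direction at every point of
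$\R^m$, however far from the central path. We ask whether this lets one search
for a point of the path instead of following the path to it. It does: the
centering parameter can be reduced from $\mu_0$ to $\mu$ with
$\bigO(m^{3/2}\log(m\log(\mu_0/\mu)))$ Newton systems, for a quadratic or any
other convex objective. For general convex objectives the double logarithm is
necessary. We also prove that damped Newton iterations confined to a box are
nonexpansive in the maximum norm, up to an additive $\bigO(\log m)$. Together
with a recent fixed-point algorithm, this makes the total work of the search
polynomial in $m$ and $\log\log(\mu_0/\mu)$.
\end{abstract}

\section{Introduction}
We study interior-point methods (IPMs) for the problem
\begin{align}\label{eq:main}
  \begin{aligned}
    \mbox{minimize } &\quad f(x)\\
    \mbox{subject to} &\quad Ax+b\ge 0,
  \end{aligned}
\end{align}
in which $A\in\R^{m\times n}$, $b\in\R^m$, and $f:\R^n\to\R\cup\{+\infty\}$ is
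closed and convex. The basic example is the quadratic program (QP), with
$f(x)=\frac12x^TWx+c^Tx$ and $W\succeq0$. For QPs, Permenter~\cite{logdomain}
writes the slack and the multiplier on the central path as $\sqrt\mu e^{-v}$
and $\sqrt\mu e^{v}$, with exponentials taken entrywise. The path is then
described by
\begin{align}\label{eq:center}
  \sqrt\mu A^Te^v\in\partial f(x),\qquad \sqrt\mu e^{-v}=Ax+b.
\end{align}
The solution $v\in\R^m$ is the \emph{centered point} $\hat v(\mu)$. Linearizing
the two exponentials at an arbitrary $v$ gives the \emph{Newton system}
\begin{align}\label{eq:newton}
  \sqrt\mu A^T\big(e^v\circ(\ones+d)\big)\in\partial f(x),\qquad
  \sqrt\mu e^{-v}\circ(\ones-d)=Ax+b,
\end{align}
where $\circ$ is the entrywise product. We write $d(v,\mu)$ and $x(v,\mu)$ for
its solution. Equivalently, $x(v,\mu)$ minimizes
\begin{align}\label{eq:penalty}
  f(x)+\tfrac12\big\|e^v\circ(Ax+b)-2\sqrt\mu\ones\big\|^2
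\end{align}
without the constraints $Ax+b\ge0$. For a QP this is the linear system
of~\cite{logdomain}. For other objectives it is one scaled proximal step on
$f$, which we count as one call to an oracle. The following standing assumption
makes these objects well defined (Lemma~\ref{lem:exist}).

\begin{ass}\label{ass:main}
Some $x$ with $f(x)<\infty$ satisfies $Ax+b>0$, and the set
$\{x: f(x)\le\beta,\ Ax+b\ge0\}$ is bounded for each $\beta\in\R$.
\end{ass}

\noindent No smoothness or self-concordance of $f$ is required. We call $v$
\emph{nearly centered} for $\mu$ if $\|d(v,\mu)\|\le\frac14$. Such a point is
within $\frac12$ of $\hat v(\mu)$, and $x(v,\mu)$ is feasible with objective
value within $m\mu$ of the optimum (Lemma~\ref{lem:basic}).

\subsection{Searching the log-domain}
The short-step algorithm of~\cite{logdomain} passes from $\hat v(\mu_0)$ to a
point near $\hat v(\mu)$ with $\bigO(\sqrt m\log(\mu_0/\mu))$ Newton systems. In
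the maximum norm these two points are at most
$\frac12\log(\mu_0/\mu)+\log 2m$ apart, so this bound is linear in the size of
the region that must contain the target. But the iterate $v$ is unconstrained,
and~\cite{logdomain} shows that the Newton direction is a descent direction at
\emph{every} $v$ for a convex function minimized at $\hat v(\mu)$. Nothing
forces consecutive iterates to be close. This suggests a question that we have
not seen asked.
\begin{quote}
If $\hat v(\mu)$ lies within distance $L$ of a given point, can it be found by
bisection, with a number of Newton systems that grows like $\log L$?
\end{quote}
We answer it as follows, with distance measured in the maximum norm.
\begin{itemize}
  \item From any starting point, $\bigO(m^{3/2}\log(mL))$ Newton systems
    suffice. The dependence on the accuracy is therefore doubly logarithmic, and
    no nondegeneracy is assumed.
  \item A second algorithm uses a number of Newton systems \emph{and} of other
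    operations that is polynomial in $m$ and $\log L$. It rests on a structural
    fact: damped Newton iterations confined to a box never increase the distance
    between two starting points by more than $\log(330m^2)$, whatever the data
    and the size of the box.
  \item Every deterministic algorithm needs more than $\log_7(L/2)$ Newton
    systems, even if $m=1$, $f$ is piecewise quadratic, and the starting point
    is on the central path.
\end{itemize}
Thus, for convex objectives, the task performed by the short-step algorithm has
complexity $\Theta(\log\log(\mu_0/\mu))$, up to a factor polynomial in $m$.
These are complexity results, and we make no claim of practical efficiency.

\subsection{Prior work}
The log-domain Newton direction and its analysis by divergence are due to
Permenter~\cite{geodesic,logdomain}. For general $f$, the best bound we know
that is polynomial in $m$ is $\bigO(\sqrt m\log(1/\epsilon))$ scaled proximal
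steps for accuracy $\epsilon$; see Tran-Dinh, Sun and Lu~\cite{inclusions}. Ours
is smaller once $\log(1/\epsilon)$ exceeds a multiple of $m\log 2m$. Bounds that
do not depend on the accuracy are known for linear programs~\cite{vy,slls} and
separable QPs~\cite{cui}, in terms of condition measures of the data. Methods
that stay near the central path can need exponentially many steps even for
linear programs~\cite{abgj}.

The closest work concerns fixed points of maps that are nonexpansive in the
maximum norm. Chen, Li and Yannakakis~\cite{cly} found approximate fixed points
with polynomially many queries, by querying a point that balances the remaining
candidates. A quasipolynomial-time algorithm appears in~\cite{sf}.
Fearnley~\cite{fearnley} shows that a recursive search due to OpenAI solves the
problem in polynomial time. Searching over the logarithms of a diagonal
rescaling also underlies the recent strongly polynomial algorithms for linear
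programming; see~\cite{splp}. So the idea of searching for a scaling is not
ours, and for solving linear programs those algorithms give more than we do. Our
contributions are the search for an arbitrary convex objective, the
nonexpansiveness of Newton's method, and the lower bound.

We borrow several devices. Raising $\mu$ until the duality gap is nonpositive
resembles the homogeneous model of Andersen and Ye~\cite{ay}. Our first
algorithm combines the balancing idea of~\cite{cly} with probabilistic
bisection~\cite{horstein} and multiplicative weights~\cite{ahk}. The lower bound
uses a resisting oracle in the sense of~\cite{ny}.

\subsection{Outline of contributions}
Section~\ref{sec:newton} introduces a normalized Newton direction and proves
nonexpansiveness. Section~\ref{sec:alg} gives the two algorithms. Only the second
relies on~\cite{fearnley}. Section~\ref{sec:lower} proves the lower bound.

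\section{Newton's method}\label{sec:newton}
The objective enters our analysis only through the set
\[
  \M:=\{(Ax+b,\lambda): x\in\R^n,\ A^T\lambda\in\partial f(x)\}\subset\R^{2m},
\]
whose members need not be nonnegative. For $z=(s,\lambda)$ and
$z'=(s',\lambda')$, put
\[
  \gap(z):=\langle s,\lambda\rangle,\qquad
  [z,z']:=\langle s,\lambda'\rangle+\langle s',\lambda\rangle .
\]
If $z,z'\in\M$ come from $x,x'$, then
$\gap(z-z')=\langle x-x',A^T\lambda-A^T\lambda'\rangle\ge0$, because
$\partial f$ is monotone. Equivalently,
\begin{align}\label{eq:mono}
  [z,z']\le\gap(z)+\gap(z')\qquad\text{for all } z,z'\in\M .
\end{align}
Next define
\[
  z(v,d):=\big(e^{-v}\circ(\ones-d),\ e^v\circ(\ones+d)\big),\qquad
  E(v):=z(v,0),
\]
so that \eqref{eq:center} says $\sqrt\mu E(v)\in\M$ and \eqref{eq:newton} says
$\sqrt\mu z(v,d)\in\M$. Finally, let
\[
  H(v,u):=[E(v),E(u)]=\sum_{i=1}^m2\cosh(v_i-u_i).
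\]
The \emph{divergence} of~\cite{geodesic,logdomain} is $h(v,u):=H(v,u)-2m$, and
$h(v,u)\ge\|v-u\|^2$. We will often use
\begin{gather}
  e^{\ninf{v-u}}\le H(v,u)\le 2m\,e^{\ninf{v-u}},\label{eq:Hnorm}\\
  \gap(z(v,d))=m-\|d\|^2,\qquad
  [z(v,d),E(u)]=H(v,u)+\langle d,2\sinh(v-u)\rangle.\label{eq:ident}
\end{gather}

\begin{lem}\label{lem:exist}
For every $\mu>0$, the conditions \eqref{eq:center} are solvable and determine
$v$. For every $\mu>0$ and $v\in\R^m$, the conditions \eqref{eq:newton} are
solvable and determine $d$.
\end{lem}
\begin{proof}
They are the optimality conditions of $f(x)-\mu\sum_i\log(Ax+b)_i$ and of
\eqref{eq:penalty}, respectively. Both functions are closed, proper and convex.
By \cite[Theorem 9.3]{rock}, a direction of recession $y$ of either one is a
direction of recession of $f$ with $Ay\ge0$. Assumption~\ref{ass:main} excludes
such directions, so both minima are attained \cite[Theorem 27.2]{rock}.
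Uniqueness follows from monotonicity, since $\gap(E(v)-E(v'))=-h(v,v')$ and
$\gap(z(v,d)-z(v,d'))=-\|d-d'\|^2$.
\end{proof}

\subsection{Convergence near the centered point}
The next lemma adapts estimates of~\cite{logdomain} to general $f$. We include
the proof because we need an explicit iteration count.

\begin{lem}\label{lem:basic}
Let $\mu,\mu_0>0$ and $v\in\R^m$.
\begin{enumerate}[label=(\alph*)]
  \item If $v$ is nearly centered for $\mu$, then $\|v-\hat v(\mu)\|\le\frac12$,
    and $x(v,\mu)$ is feasible with objective value within $m\mu$ of the
    optimum.
  \item The iteration $v\leftarrow v+t\,d(v,\mu)$ with
    $t=\big(4\max(1,\ninf{d(v,\mu)}^2)\big)^{-1}$ reaches a nearly centered
    point within $\lceil8h(v,\hat v(\mu))\rceil+27$ steps.
  \item $\ninf{\hat v(\mu)-\hat v(\mu_0)}\le\frac12|\log(\mu_0/\mu)|+\log2m$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\hat v=\hat v(\mu)$, $d=d(v,\mu)$, $\delta=\|d\|$ and
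$h=h(v,\hat v)=\sum_ih_i$, where $h_i=2\cosh(v_i-\hat v_i)-2$. By
\eqref{eq:mono} and \eqref{eq:ident},
\begin{align}\label{eq:descent}
  \langle d,2\sinh(v-\hat v)\rangle\le-h-\delta^2 .
\end{align}
Also $\|2\sinh(v-\hat v)\|^2=\sum_i(h_i^2+4h_i)\le(h+2\sqrt h)^2$. Hence
$h+\delta^2\le\delta(h+2\sqrt h)$, that is,
\begin{align}\label{eq:hd}
  |\sqrt h-\delta|\le\sqrt{\delta h}.
\end{align}

(a) If $\delta\le\frac14$, then \eqref{eq:hd} gives
$\|v-\hat v\|\le\sqrt h\le2\delta\le\frac12$. The pair
$(s,\lambda)=\sqrt\mu z(v,d)$ is nonnegative, so $x=x(v,\mu)$ is feasible. Any
feasible $y$ satisfies
$f(y)\ge f(x)+\langle\lambda,Ay+b-s\rangle\ge f(x)-m\mu$.

(b) Let $h^+$ be the divergence after one step. Using \eqref{eq:descent} and
$e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, we obtain
\[
  h^+\le h-t(h+\delta^2)+t^2\big(\ninf d^2h+2\delta^2\big)
     \le h-\tfrac t2(h+\delta^2)\le h-\tfrac18\min(1,h).
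\]
So $h\le1$ after $\lceil8h\rceil$ steps, and $h\le(7/8)^{27}<\frac1{36}$ after
$27$ more. Then \eqref{eq:hd} gives $6\delta\le1+\sqrt\delta$, which forces
$\delta\le\frac14$.

(c) By \eqref{eq:mono},
$\sqrt{\mu\mu_0}\,H(\hat v(\mu),\hat v(\mu_0))\le m(\mu+\mu_0)$. Now apply
\eqref{eq:Hnorm}.
\end{proof}

\subsection{The normalized direction}
From here on we fix the target $\mu$ and write $\hat v=\hat v(\mu)$. The bound in
Lemma~\ref{lem:basic}(b) is exponential in the distance to $\hat v$, and this is
not an artifact. For minimizing $x$ over $x\ge0$ with $\mu=1$, we have
$d=e^{-v}-1$, so a damped step from $v=-L$ has length of order $e^{-L}$. To
avoid such large directions, we evaluate the direction at a larger centering
parameter chosen as a function of $v$.

\begin{defn}[Normalized direction]
For $v\in\R^m$, let
\[
  \kappa(v):=\max\Big(1,\ \frac12+\frac{\|d(v,\mu)\|}{2\sqrt m}\Big),\qquad
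  D(v):=d\big(v,\kappa(v)^2\mu\big),\qquad \zeta(v):=z(v,D(v)).
\]
\end{defn}

\noindent Computing $D(v)$ takes two Newton systems, which for a QP share one
matrix. Note that $D(\hat v)=0$, so $\zeta(\hat v)=E(\hat v)$. Both algorithms
are built on the following inequality, which relates the directions at two
arbitrary points.

\begin{lem}\label{lem:pair}
For all $u,v\in\R^m$, we have $\|D(v)\|\le3\sqrt m$ and
$[\zeta(u),\zeta(v)]\le2m$.
\end{lem}
\begin{proof}
Write $d=d(v,\mu)$, $\kappa=\kappa(v)$ and $D=D(v)$. If $\kappa=1$, then $D=d$
and $\|D\|\le\sqrt m$. If $\kappa>1$, then $\|d\|=(2\kappa-1)\sqrt m$. The points
$\sqrt\mu z(v,d)$ and $\kappa\sqrt\mu z(v,D)$ lie in $\M$, so
\[
  0\le\gap\big(\kappa z(v,D)-z(v,d)\big)=(\kappa-1)^2m-\|\kappa D-d\|^2 .
\]
The triangle inequality gives
$\kappa\sqrt m\le\kappa\|D\|\le(3\kappa-2)\sqrt m$. This proves the first claim.
It also shows that $\gap(\zeta(v))\le0$ when $\kappa>1$, so
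$\kappa(v)^2\gap(\zeta(v))\le m$ in both cases. Applying \eqref{eq:mono} to
$\kappa(u)\sqrt\mu\zeta(u)$ and $\kappa(v)\sqrt\mu\zeta(v)$ yields
$\kappa(u)\kappa(v)[\zeta(u),\zeta(v)]\le2m$. The second claim follows because
$\kappa(u)\kappa(v)\ge1$.
\end{proof}

\subsection{Nonexpansiveness}
For a box $B$, let $\Pi_B$ denote the projection onto $B$, which clips each
coordinate. Let $B(v,r):=\{u:\ninf{u-v}\le r\}$. We now run damped Newton steps
inside such a box.

\begin{defn}[Confined Newton map]
For $r>0$ and $v\in\R^m$, let $T_r(v):=u_K$, where $K=\lceil36mr\rceil$,
$u_0=v$, and
\[
  u_{k+1}=\Pi_{B(v,r)}\Big(u_k+\frac1{18m}D(u_k)\Big).
\]
\end{defn}

\noindent Since $T_r$ moves a point by at most $r$, it cannot reduce the distance
to $\hat v$ by more than $r$. The next theorem shows that it achieves nearly this
much, and that it is nearly nonexpansive. Both errors are at most
\[
  \gamma:=\log(330m^2).
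\]

\begin{thm}\label{thm:nonexp}
For all $r>0$ and $v,v'\in\R^m$,
\begin{align}
  H(T_r(v),\hat v)&\le4m+7\sqrt m\,e^{-r}H(v,\hat v),\label{eq:Hprog}\\
  H(T_r(v),T_r(v'))&\le165m\,H(v,v').\label{eq:Hnonexp}
\end{align}
Consequently,
\begin{align}
  \ninf{T_r(v)-\hat v}&\le\max(0,\ninf{v-\hat v}-r)+\gamma,\label{eq:prog}\\
  \ninf{T_r(v)-T_r(v')}&\le\ninf{v-v'}+\gamma.\label{eq:nonexp}
\end{align}
\end{thm}
\begin{proof}
Let $t=1/(18m)$ and $a=e^{-r}$. Inequalities between vectors are entrywise.

Consider one step. By Lemma~\ref{lem:pair}, each number $\xi=\pm tD_i(u_k)$
satisfies $|\xi|\le3\sqrt m\,t\le1$ and $\xi^2\le t/2$. Hence
$e^\xi\le1+\xi+t/2=(1-t/2)+(t+\xi)$, and so
\[
  E(u_k+tD(u_k))\le(1-\tfrac t2)E(u_k)+t\zeta(u_k).
\]
The projection clips the left side to lie between $aE(v)$ and $a^{-1}E(v)$. Since
$E(u_k)\ge aE(v)$ and $e^\xi\ge1-3\sqrt m\,t$, the left side is at least
$(1-3\sqrt m\,t)aE(v)$. Clipping therefore raises it by at most
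$3\sqrt m\,ta\,E(v)$, which gives
\[
  E(u_{k+1})\le(1-\tfrac t2)E(u_k)+t\big(\zeta(u_k)+3\sqrt m\,aE(v)\big).
\]

Now unroll this recursion. Put $c_k=t(1-t/2)^{K-1-k}$ and
$\bar\zeta=\sum_{k<K}c_k\zeta(u_k)$. As $\sum_kc_k\le2$ and
$(1-t/2)^K\le a$, we get the first of the two bounds
\begin{align}\label{eq:sandwich}
  E(T_r(v))\le\bar\zeta+7\sqrt m\,aE(v),\qquad
  \bar\zeta\le8\sqrt m\,a^{-1}E(v).
\end{align}
The second holds because
$\zeta(u_k)\le(1+3\sqrt m)E(u_k)\le4\sqrt m\,a^{-1}E(v)$.

Pair the first bound with the positive vector $E(\hat v)=\zeta(\hat v)$.
Lemma~\ref{lem:pair} gives $[\bar\zeta,E(\hat v)]\le4m$, and \eqref{eq:Hprog}
follows. Next let $\bar\zeta'$ be the corresponding sum for $v'$. By bilinearity
and Lemma~\ref{lem:pair}, $[\bar\zeta,\bar\zeta']\le8m$. The form $[\cdot,\cdot]$
is increasing in each argument when the other is nonnegative, so
\eqref{eq:sandwich} gives
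\begin{align*}
  H(T_r(v),T_r(v'))
  &\le\big[\bar\zeta+7\sqrt m\,aE(v),\ \bar\zeta'+7\sqrt m\,aE(v')\big]\\
  &\le8m+(56m+56m+49ma^2)\,H(v,v').
\end{align*}
In the two cross terms the factors $a$ and $a^{-1}$ cancel, which is why the
bound does not grow with $r$. Since $8m\le4H(v,v')$, this proves
\eqref{eq:Hnonexp}. The last two claims follow from \eqref{eq:Hnorm}, using
$4m+14m^{3/2}\le e^\gamma$ for \eqref{eq:prog}.
\end{proof}

The theorem also supplies the last stage of both algorithms. Let
$\texttt{finish}(v)$ compute $T_{4\gamma}(v)$ and then take at most $24m+27$
steps of the iteration in Lemma~\ref{lem:basic}(b). It returns the first nearly
centered point that it meets, and reports failure if there is none.

\begin{lem}\label{lem:finish}
The procedure \textup{\texttt{finish}} uses $\bigO(m\log2m)$ Newton systems. It
succeeds whenever $\ninf{v-\hat v}\le3\gamma$.
\end{lem}
\begin{proof}
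The count is immediate. If $\ninf{v-\hat v}\le3\gamma$, then \eqref{eq:Hprog} and
\eqref{eq:Hnorm} give
$H(T_{4\gamma}(v),\hat v)\le4m+14m^{3/2}e^{-\gamma}\le5m$. The divergence is
thus at most $3m$, and Lemma~\ref{lem:basic}(b) applies.
\end{proof}

\section{Algorithms}\label{sec:alg}
\begin{figure}
\centering
\begin{minipage}[t]{.52\linewidth}
\begin{algorithm}[H]
\DontPrintSemicolon
\SetKwProg{proc}{Procedure}{}{}
\proc{\textup{\texttt{bisect}}$(v_0,L)$}{
  $w_g\leftarrow1/|G|$ for all $g\in G$\;
  \For{$k=1,\dots,N$}{
    $v_k\leftarrow\argmin_v\sum_gw_g\log H(v,g)$\;
    $D_k\leftarrow$ point of $\frac18\mathbb Z^m$ nearest $D(v_k)$\;
    $w_g\leftarrow w_g(1-\eta\langle D_k,\pi(v_k,g)\rangle)$\;
  }
  $v\leftarrow$ entrywise median of $v_1,\dots,v_N$\;
  \Return{\textup{\texttt{finish}}$(v)$}\;
}
\end{algorithm}
\end{minipage}%
\begin{minipage}[t]{.48\linewidth}
\begin{algorithm}[H]
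\DontPrintSemicolon
\SetKwProg{proc}{Procedure}{}{}
\proc{\textup{\texttt{fixedpoint}}$(v_0,L)$}{
  start $\mathcal A$ on $B=B(v_0,L)$\;
  \While{$\mathcal A$ queries a point $v_k$}{
    $C\leftarrow\bigcap_{1\le l<k}B(y_l,\ninf{v_k-v_l})$\;
    $y_k\leftarrow\Pi_C\Pi_BT_{4\gamma}(v_k)$\;
    answer $y_k$\;
  }
  $v\leftarrow$ output of $\mathcal A$\;
  \Return{\textup{\texttt{finish}}$(v)$}\;
}
\end{algorithm}
\end{minipage}
\caption{Two searches for a centered point known to lie in $B(v_0,L)$. The grid
$G$, the gradient $\pi$ and the parameters $(\eta,N)$ are defined in
Section~\ref{sec:bisect}. The fixed-point solver $\mathcal A$ is described in
Section~\ref{sec:fixed}.}
\label{fig:alg}
\end{figure}

By Lemma~\ref{lem:finish}, it remains to locate $\hat v$ to within $3\gamma$.
Figure~\ref{fig:alg} gives two ways of doing so. The first, \texttt{bisect},
solves few Newton systems, but its bookkeeping is exponential in $m$. The second,
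\texttt{fixedpoint}, is polynomial in all respects. Both take a starting point
$v_0$ and a radius $L\ge2$. Section~\ref{sec:conseq} removes the need to know
$L$.

\subsection{Bisection algorithm}\label{sec:bisect}
The procedure \texttt{bisect} keeps a probability distribution $w$ on the grid
\[
  G:=(v_0+\rho\mathbb Z^m)\cap B(v_0,L),\qquad \rho:=\frac1{192\sqrt m}.
\]
It queries a point at which the gradients
\[
  \pi(v,g):=\nabla_v\log H(v,g)=\frac{2\sinh(v-g)}{H(v,g)}
\]
average to zero. It then moves weight towards those $g$ for which the normalized
direction is a descent direction of $H(\cdot,g)$. The parameters are
$\eta:=1/(6\sqrt m)$ and $N:=\lfloor72\sqrt m\log|G|\rfloor+1$.

\begin{thm}\label{thm:bisect}
The procedure \textup{\texttt{bisect}} uses $\bigO(m^{3/2}\log(mL))$ Newton
systems. If $\ninf{v_0-\hat v}\le L$, it returns a nearly centered point.
\end{thm}
\begin{proof}
The count follows from $|G|\le(2L/\rho+1)^m$ and Lemma~\ref{lem:finish}.

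The vector $\pi(v,g)$ is the difference of the two halves of the probability
vector $(e^{v-g},e^{g-v})/H(v,g)$. Moving $g$ by at most $\rho$ in the maximum
norm multiplies each entry of the latter by a factor in $[e^{-2\rho},e^{2\rho}]$.
Hence
\begin{align}\label{eq:pi}
  \|\pi(v,g)\|_1\le1,\qquad
  \|\pi(v,g)-\pi(v,g')\|_1\le4\rho\quad\text{if }\ninf{g-g'}\le\rho .
\end{align}

We first check that $w$ remains a probability distribution. The weights stay
positive because $\eta\ninf{D_k}\le\eta(3\sqrt m+\frac1{16})<1$. The function
minimized by $v_k$ is smooth and coercive, so a minimizer exists and satisfies
$\sum_gw_g\pi(v_k,g)=0$. The update therefore preserves $\sum_gw_g=1$.

Now fix $g^*\in G$ with $\ninf{g^*-\hat v}\le\rho$. Lemma~\ref{lem:pair} with
$u=\hat v$, together with \eqref{eq:ident}, gives
\[
  \langle D(v_k),\pi(v_k,\hat v)\rangle\le-1+\frac{2m}{H(v_k,\hat v)}\le0 .
\]
By \eqref{eq:pi}, replacing $\hat v$ with $g^*$ on the left changes the inner
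product by at most $12\sqrt m\rho=\frac1{16}$. Replacing $D(v_k)$ with $D_k$
changes it by at most another $\frac1{16}$. Call round $k$ \emph{far} if
$H(v_k,\hat v)>4m$. Then $w_{g^*}$ is multiplied by at least $1+3\eta/8$ in a far
round, and by at least $1-\eta/8$ in any round. We have
$(1+3\eta/8)(1-\eta/8)\ge1+\eta/5\ge e^{\eta/6}$. If at least half of the rounds
were far, the final weight would satisfy
\[
  w_{g^*}\ge|G|^{-1}e^{N\eta/12}>1,
\]
which is impossible. So, by \eqref{eq:Hnorm}, more than half of the points $v_k$
lie in $B(\hat v,\log4m)$. Their entrywise median lies in the same box, and
Lemma~\ref{lem:finish} applies.
\end{proof}

\noindent For a QP, the set $\M$ is affine and could be reconstructed from
$m+1$ affinely independent points known exactly. The search does nothing of this
kind: it reads only $\bigO(\log2m)$ bits of each entry of $D(v_k)$.

\subsection{Fixed-point algorithm}\label{sec:fixed}
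We now count all the work. An \emph{operation} is an arithmetic operation,
comparison, square root, exponential or logarithm of real numbers. We use the
following result, in which nonexpansive refers to the maximum norm.

\begin{thm}[{\cite[Theorem 3.9 and Section 4]{fearnley}}]\label{thm:cited}
There is a deterministic algorithm that, given $\epsilon\in(0,1)$ and a
nonexpansive map $F:[0,1]^m\to[0,1]^m$, returns $v\in[0,1]^m$ with
$\ninf{F(v)-v}\le\epsilon$. It accesses $F$ only by evaluating it approximately
at rational points. The number of evaluations, their precision in bits, and the
remaining running time are polynomial in $m$ and $\log(1/\epsilon)$.
\end{thm}

\noindent The result is stated in~\cite{fearnley} for contractions. The form
above follows by applying it to $(1-\epsilon/2)F$ with accuracy $\epsilon/2$, as
in \cite[Observation 1]{cly}. Let $\mathcal A$ be this algorithm with
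$\epsilon=1/(2L)$, rescaled to $B=B(v_0,L)$. For a nonexpansive $F:B\to B$, it
returns $v$ with $\ninf{F(v)-v}\le1$.

We would like to run $\mathcal A$ on $S:=\Pi_B\circ T_{4\gamma}$, but $S$ is
nonexpansive only up to the error $\gamma$. The procedure \texttt{fixedpoint}
repairs this by clipping each answer to agree with the earlier ones. The next
lemma shows that these corrections do not accumulate.

\begin{lem}\label{lem:repair}
For any finite sequence of queries $v_1,v_2,\ldots\in B$, the answers $y_k$ of
\textup{\texttt{fixedpoint}} are well defined and satisfy
$\ninf{y_k-S(v_k)}\le\gamma$. Moreover, some nonexpansive $F:B\to B$ has
$F(v_k)=y_k$ for all $k$.
\end{lem}
\begin{proof}
We show by induction on $k$ that $y_k\in B$, that
$\ninf{y_k-y_l}\le\ninf{v_k-v_l}$ for $l<k$, and that
\begin{align}\label{eq:inv}
  \ninf{y_k-S(u)}\le\ninf{v_k-u}+\gamma\qquad\text{for all }u\in B .
\end{align}
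By the inductive hypothesis and the triangle inequality, the boxes that define
$C$ meet pairwise. Boxes that meet pairwise have a common point, so $C$ is
nonempty (for $k=1$ it is $\R^m$). The second property holds because $y_k\in C$.

We check the other two in each coordinate $i$. The point $S(v_k)$ has both of
them, by \eqref{eq:nonexp} and nonexpansiveness of $\Pi_B$. So there is nothing
to prove if $\Pi_C$ leaves coordinate $i$ unchanged. If it raises this
coordinate, then for some $l<k$,
\[
  S_i(v_k)<y_{k,i}=y_{l,i}-\ninf{v_k-v_l}.
\]
Thus $y_{k,i}$ lies between the $i$th coordinates of two points of $B$. The lower
bound on $y_{k,i}$ required by \eqref{eq:inv} is inherited from $S_i(v_k)$. The
upper bound follows from \eqref{eq:inv} for $y_l$:
\[
  y_{k,i}-S_i(u)\le\ninf{v_l-u}+\gamma-\ninf{v_k-v_l}\le\ninf{v_k-u}+\gamma .
\]
The case of a lowered coordinate is symmetric, and the induction is complete.

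Taking $u=v_k$ in \eqref{eq:inv} gives the first claim. For the second, take the
McShane extension~\cite{mcshane}, whose $i$th coordinate at $v$ is
$\min_k(y_{k,i}+\ninf{v-v_k})$, and compose it with $\Pi_B$.
\end{proof}

\begin{thm}\label{thm:fixed}
The numbers of Newton systems and of other operations used by
\textup{\texttt{fixedpoint}} are polynomial in $m$ and $\log L$. If
$\ninf{v_0-\hat v}\le L$, it returns a nearly centered point.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:repair}, every finite part of the run of $\mathcal A$ is part
of its run on a nonexpansive map. So $\mathcal A$ stops within the bounds of
Theorem~\ref{thm:cited}. Each answer costs $\bigO(m\log2m)$ Newton systems and
polynomially many operations, including the extraction of the bits that
$\mathcal A$ requests. This proves the first claim.

Treat the output $v$ of $\mathcal A$ as one more query, with answer $y$, and let
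$F$ be the map that Lemma~\ref{lem:repair} gives for the extended sequence. On
input $F$, the algorithm $\mathcal A$ makes the same queries and returns $v$.
Hence $\ninf{y-v}\le1\le\gamma$, and so $\ninf{S(v)-v}\le2\gamma$. Suppose that
$\hat v\in B$, and let $\sigma=\ninf{v-\hat v}$. Since $\Pi_B$ fixes $\hat v$,
the bound \eqref{eq:prog} gives
\[
  \sigma\le2\gamma+\ninf{S(v)-\hat v}\le3\gamma+\max(0,\sigma-4\gamma).
\]
This fails if $\sigma\ge4\gamma$. Therefore $\sigma\le3\gamma$, and
Lemma~\ref{lem:finish} applies.
\end{proof}

\subsection{Unknown distance and dependence on accuracy}\label{sec:conseq}
The cost bounds of Theorems~\ref{thm:bisect} and~\ref{thm:fixed} hold whether or
not the box contains $\hat v$, and success can be recognized from
$\|d(v,\mu)\|$. This gives our main statement.

\begin{cor}\label{cor:main}
Let $v_0\in\R^m$ and $\mu>0$ be given, and put
$L=\max(2,\ninf{v_0-\hat v(\mu)})$. Without knowing $L$, one can compute a nearly
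centered point for $\mu$, and hence a feasible point of \eqref{eq:main} with
objective value within $m\mu$ of the optimum, using either
\begin{enumerate}[label=(\alph*)]
  \item $\bigO(m^{3/2}\log(mL))$ Newton systems, or
  \item a number of Newton systems and other operations polynomial in $m$ and
    $\log L$.
\end{enumerate}
If $v_0$ is nearly centered for some $\mu_0\ge8\mu$, then $L$ can be replaced by
$\log(\mu_0/\mu)$ in both bounds.
\end{cor}
\begin{proof}
Run \texttt{bisect}, respectively \texttt{fixedpoint}, with the radii
$2m,(2m)^2,(2m)^4,\ldots$ until it succeeds. The last radius is at most
$\max(2m,L^2)$, and the logarithms of the radii grow geometrically. Summing the
costs proves (a) and (b). The last claim follows from
Lemma~\ref{lem:basic}(a) and (c).
\end{proof}

\noindent For a QP, a Newton system costs polynomially many operations, so the
total in (b) is polynomial in $m$, $n$ and $\log\log(\mu_0/\mu)$. Apart from
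existence and the bound on the objective value, the proofs used only
\eqref{eq:mono}. The bounds on centering therefore remain true when $\partial f$
is replaced by any monotone operator for which \eqref{eq:center} and
\eqref{eq:newton} are solvable.

\section{A lower bound}\label{sec:lower}
We now show that the dependence on $L$ in Corollary~\ref{cor:main}(a) is optimal.
We take $n=m$, $A=I$ and $b=0$, and allow a stronger oracle. A \emph{query} names
any $q>0$ and $p$ in $\R^m$ and receives the minimizer of
$f(x)+\frac12\sum_iq_i(x_i-p_i)^2$. By \eqref{eq:penalty}, every Newton system is
such a query.

\begin{thm}\label{thm:lower}
Let $m\ge1$, $L\ge2$, $\mu=1$ and $\mu_0=e^{2L}$. Consider the differentiable,
strongly convex, piecewise quadratic functions $f$ for which $\hat v(\mu_0)=0$
and $\ninf{\hat v(\mu)}\le L$. A deterministic algorithm that returns a point
within $\frac12$ of $\hat v(\mu)$ for each of them makes more than $\log_7(L/2)$
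queries for some of them.
\end{thm}
\begin{proof}
Take $f(x)=\phi(x_1)+\frac12\sum_{i>1}x_i^2$, where the graph $\Gamma$ of $\phi'$
is a strictly increasing polygonal curve in the $(s,\lambda)$-plane. The other
coordinates decouple, and their centered points are zero. The first coordinate
of $\hat v(1)$ is $\log\lambda$ at the point where $\Gamma$ meets the positive
branch of $s\lambda=1$. A query reveals the point where $\Gamma$ meets the line
$\lambda+q_1s=q_1p_1$.

For an interval $I=[\alpha,\beta]$, let
$R(I)=[e^{-\beta},e^{-\alpha}]\times[e^\alpha,e^\beta]$. Say that $\Gamma$
\emph{crosses} $R(I)$ if it contains the lower-left and upper-right corners. The
product $s\lambda$ is below $1$ at the first corner and above $1$ at the second,
so in this case $\hat v_1(1)\in I$.

We choose nested intervals $I_k$ of length $2L/7^k$. After $k$ queries, $\Gamma$
will be required to cross $R(I_k)$. It will be fixed outside $R(I_k)$ and still
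free inside. Start with $I_0=[-L,L]$, and let $\Gamma$ follow the line
$\lambda=s$ outside $R(I_0)$. Then $\Gamma$ contains $(e^L,e^L)$, so
$\hat v(\mu_0)=0$.

Suppose that $k\le\log_7(L/2)$, and let $\ell$ be the line of the $k$th query. If
$\ell$ contains a positive point $(s,\lambda)$, then $p_1>0$, and either
$s\in[p_1/2,p_1]$ or $\lambda\in[q_1p_1/2,q_1p_1]$. So there are two intervals of
length $\log2$ such that $\ell$ meets $R(I)$ only if $I$ meets one of them. Cut
$I_{k-1}$ into seven equal parts, each of length $2L/7^k\ge4$. An interval of
length $\log2$ meets at most one of the second, fourth and sixth parts. We can
therefore choose $I_k$ among these three with $\ell\cap R(I_k)=\emptyset$. Extend
$\Gamma$ by joining the lower-left corners of $R(I_{k-1})$ and $R(I_k)$ with a
segment, and likewise the upper-right corners. Both segments have positive slope,
since $I_k$ lies in the interior of $I_{k-1}$. The line $\ell$ meets any
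completion of $\Gamma$ exactly once, and it does so outside $R(I_k)$. This point
is thus common to all completions, and we give it as the answer.

Suppose that the algorithm stops after $k\le\log_7(L/2)$ queries. Cut $I_k$ into
seven equal parts. We can complete $\Gamma$ so that it crosses the rectangle of
the second part, or so that it crosses that of the sixth. Both completions agree
with every answer. Their centered points differ by at least
$6L/7^{k+1}\ge\frac{12}{7}>1$, so the output is wrong for one of them.
\end{proof}

Two questions remain open. We do not know the right power of $m$ in front of
$\log L$, which lies between $0$ and $\frac32$. Also, Theorem~\ref{thm:lower}
concerns the centered point. It does not exclude finding a nearly optimal $x$ by
other means, with a number of queries that is polynomial in $m$ and independent
of the accuracy.

{\small
\begin{thebibliography}{99}

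\bibitem{abgj} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2, 2018. arXiv:1708.01544.

\bibitem{slls} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh.
Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

\bibitem{ay} E.~D. Andersen and Y.~Ye. On a homogeneous algorithm for the
monotone complementarity problem. \emph{Math. Program.}, 84, 1999.

\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update
method: a meta-algorithm and applications. \emph{Theory Comput.}, 8, 2012.

\bibitem{cly} X.~Chen, Y.~Li, and M.~Yannakakis. Computing a fixed point of
contraction maps in polynomial queries. In \emph{STOC}, 2024. arXiv:2403.19911.

\bibitem{cui} B.~Cui, H.~Li, and X.~Miao. Extending Tardos's theorem to separable
convex quadratic programming. arXiv:2610.07465, 2026.

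\bibitem{fearnley} J.~Fearnley. How OpenAI solved the $L_\infty$-norm contraction
problem in polynomial time. arXiv:2612.02217, 2026.

\bibitem{horstein} M.~Horstein. Sequential transmission using noiseless feedback.
\emph{IEEE Trans. Inform. Theory}, 9, 1963.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions.
\emph{Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and
Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{geodesic} F.~Permenter. A geodesic interior-point method for linear
optimization over symmetric cones. \emph{SIAM J. Optim.}, 33, 2023.
arXiv:2008.08047.

\bibitem{logdomain} F.~Permenter. Log-domain interior-point methods for convex
quadratic programming. \emph{Optim. Lett.}, 17, 2023. arXiv:2212.02294.

\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

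\bibitem{sf} A.~Soleymani and G.~Farina. A quasipolynomial algorithm for
$\ell_\infty$ contractions. arXiv:2610.30122, 2026.

\bibitem{splp} Strongly polynomial linear programming in $O(nm^2+m^{50})$
operations. Preprint, arXiv:2612.15390, 2026.

\bibitem{inclusions} Q.~Tran-Dinh, T.~Sun, and S.~Lu. Self-concordant inclusions:
a unified framework for path-following generalized Newton-type algorithms.
\emph{Math. Program.}, 177, 2019. arXiv:1707.07403.

\bibitem{vy} S.~A. Vavasis and Y.~Ye. A primal-dual interior point method whose
running time depends only on the constraint matrix. \emph{Math. Program.}, 74,
1996.

\end{thebibliography}
}
\end{document}
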